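# RANKING MOLECULAR QUERIES UNDER FULL-PREDICTOR REFITS WITH TWO MODEL FITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Molecular labels are costly, so an active learner must estimate the value of a query before evaluating it. The existing guarantee for influence-guided query synthesis bounds the validation improvement lost through selection, but only when a smooth, strongly convex final layer is refitted. We prove a guarantee for refitting every layer. It requires only Lipschitz losses and allows the refit to move between basins. The training objective receives a small mean-zero random perturbation, and two model fits score all candidates. With $n$ training records, the expected improvement lost is $O(n^{-2})$, apart from the search and label terms of the earlier bound. We also prove a lower bound for every selection rule that uses $k$ adaptive fits. It matches our guarantee in sample size, parameter dimension, and both perturbation scales, up to a factor of order $\log k$. Without the perturbation, every such rule loses a constant amount in the worst case.

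## 1 INTRODUCTION

Molecular property predictors learn from assays and simulations that are expensive to run. Query synthesis spends this budget on molecules constructed for their value as training data. Influence-guided Molecular Query Synthesis (iMQS; Anonymous, 2027) defines the ideal query as the one that minimizes validation loss after the whole predictor is refitted. It approximates this objective with an influence score for the final layer and searches a latent space for a high-scoring molecule.

The main theorem for iMQS bounds the *selection regret*, the validation improvement lost relative to the best candidate. It freezes the earlier layers and assumes twice differentiable losses, positive curvature, and bounded curvature changes and refit distances. With Lipschitz Hessians and accurate computation, its approximation error is $O(n^{-2})$. The iMQS algorithm, however, retrains all layers. That objective is nonconvex and may be nonsmooth, and one record can move its minimizer to a distant basin. Even for a network with three weights, maximizing the final-layer score can incur regret of order $1/n$ (Section A.2).

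We obtain the $n^{-2}$ rate for full-predictor refits without any of these assumptions. To do so, we randomize the refit in two ways: we shift the center of the weight decay, and we give the validation loss a small random weight. Averaging over this weight turns the validation loss of a refit into a difference of two optimal objective values. Optimal values respond predictably to a new record even when minimizers do not, so two fits suffice to score every candidate.

Our second result shows that the rate is optimal and that it needs both perturbations. For a fixed number of fits, the best worst-case regret has order $1$ with neither perturbation, $n^{-1}$ with either one, and $n^{-2}$ with both. Section 4 states the two results, and Sections A and B prove them.

## 2 RELATED WORK

**Influence and finite refits.** Influence functions differentiate a fitted model with respect to a record's weight (Koh & Liang, 2017). Finite-update bounds rely on an invertible Hessian that varies slowly (Giordano et al., 2019; Fisher et al., 2023). Rubinstein & Hopkins (2026) need these conditions only near a Newton step, and for nonconvex objectives they locate a nearby local minimizer. Weiner et al. (2026) use related conditions to show that refitting a short list recovers the greedy choice. Closest to our objective is the ranking bound of Anonymous (2027, Theorems 4.1 and B.2). We keep its pairwise formulation and its label correction. Our error term involves no derivatives and covers global minimizers.

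**Scores from two fits.** Comparing a record's loss before and after training on validation data is an existing idea. It appears in equilibrium propagation (Scellier & Bengio, 2017; Zucchet & Sacramento, 2022), mirrored influence (Ko et al., 2024), and Train on Validation (Jain et al., 2025). The second-order error bound of Jain et al. assumes a positive definite, Lipschitz Hessian. For combinatorial solvers, Vlastelica et al. (2020) identify such a finite difference with the gradient of an interpolated objective. We contribute a guarantee for this type of score after a finite addition, under Lipschitz assumptions alone, and a matching lower bound.

**Perturbed optimization.** Random linear terms smooth optimization problems (Abernethy et al., 2014) and stabilize nonconvex minimizers (Agarwal et al., 2019; Suggala & Netrapalli, 2020). We use this principle as a tool. Because the selected query depends on the noise, we need a form that covers all Lipschitz additions at once, and we include its proof.

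## 3 SCORING QUERIES FOR THE FULL PREDICTOR

### 3.1 Preliminaries

Consider one acquisition cycle with $n\ge1$ records, and put $a=1/(n+1)$. The vector $\theta\in\Theta\subset\mathbb R^d$ contains all trainable weights. Write $L_n$ for the mean training loss, $V$ for the validation loss, and $\theta_t$ for the current checkpoint.

A candidate $q=(z_q,y_q)$ consists of a latent feature and its oracle label. Its loss is $\ell_q(\theta)=\ell(\theta;z_q,y_q)$. The nonempty candidate set $\mathcal C$ may be infinite. Adding $q$ gives the objective

$$F_q=G+a\ell_q,\qquad G(\theta)=(1-a)L_n(\theta)+\frac\lambda2\|\theta\|^2. \tag{1}$$

This is the full-predictor objective in equation 4 of Anonymous (2027).

**Assumption 3.1.** *The set $\Theta$ is nonempty and compact, and $G$ and $V$ are continuous on it. Every $\ell_q$ is $L$-Lipschitz on $\Theta$ in the Euclidean norm, where $L>0$.*

ReLU networks of any depth with cross-entropy or squared loss satisfy the assumption when weights, features, and labels are bounded. A frozen body corresponds to fixing some coordinates in $\Theta$. We write

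$$B=\max_\Theta V-\min_\Theta V,\qquad w=\mathbb E\max_{\theta\in\Theta}g^\top\theta,\quad g\sim N(0,I_d).$$

The Gaussian width $w$ is at most $R\sqrt d$ when $\Theta$ lies in a ball of radius $R$.

### 3.2 A randomized refit

Choose $\sigma\ge0$ and an interval $\mathcal I=[s_-,s_+]$ of length $\tau$ that contains zero. After $G$, $V$, and $\Theta$ are fixed, draw $\xi\sim N(0,\sigma^2I_d)$ and define

$$J_s(\theta)=G(\theta)+sV(\theta)-\xi^\top\theta,\qquad J_{q,s}=J_s+a\ell_q. \tag{2}$$

The linear term amounts to centering the weight decay at $\xi/\lambda$. A *fit* of an objective is any point whose value is within $\alpha\ge0$ of its minimum over $\Theta$.

After querying $q$, the learner draws $s$ uniformly from $\mathcal I$ and returns a fit $\theta_{q,s}$ of $J_{q,s}$. Fits may be chosen by any measurable rule. The validation gain is

$$\Delta_q=V(\theta_t)-\mathbb E_s V(\theta_{q,s}). \tag{3}$$

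All candidates are compared under the same $\xi$ and the same distribution of $s$. Setting $\sigma=\tau=0$ gives the unperturbed refit.

For a symmetric interval, the perturbation has mean zero. It also has a controlled cost in the original objective. Comparing $\theta_{q,s}$ with a minimizer of $F_q$ gives

$$F_q(\theta_{q,s})-\min_\Theta F_q\le\alpha+\tau B+\max_{\theta,\theta'\in\Theta}\xi^\top(\theta-\theta'). \tag{4}$$

The right side has mean $\alpha+\tau B+2\sigma w$.

### 3.3 The acquisition score

For $\tau>0$, let $\theta_{s_-}$ and $\theta_{s_+}$ be fits of $J_{s_-}$ and $J_{s_+}$. Neither fit involves a candidate. Define

$$S(z,y)=\frac{\ell(\theta_{s_-};z,y)-\ell(\theta_{s_+};z,y)}{\tau}. \tag{5}$$

Each evaluation takes two forward passes. As in iMQS, search uses a requested label $y^*$. We abbreviate $S(z)=S(z,y^*)$ and write $b_q=S(z_q,y_q)-S(z_q)$ for the label correction, which vanishes when $y_q=y^*$.

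**Algorithm 1** One acquisition cycle with two scoring fits

1. Draw $\xi$ and compute $\theta_{s_-}$ and $\theta_{s_+}$.
2. Search for an eligible feature $z_{\widehat q}$ with a high score $S$.
3. Decode it and obtain the label $y_{\widehat q}$.
4. Draw $s$ uniformly from $\mathcal I$ and refit all layers on $J_{\widehat q,s}$.

## 4 THEORETICAL ANALYSIS

We first bound the selection regret of Algorithm 1. Inexact fitting enters through

$$\varepsilon_{\rm fit}=\frac{4\alpha}{\tau}+\sqrt{\frac{8\alpha B}{\tau}}.$$

**Theorem 4.1.** *Let Assumption 3.1 hold and $\tau>0$. Let $\mathcal E$ be the error in equation 14, which is the same for all candidates. For every $\xi$ and every returned $\widehat q\in\mathcal C$,*

$$\sup_{q\in\mathcal C}\Delta_q-\Delta_{\widehat q}\le\sup_{q\in\mathcal C}\frac{S(z_q)-S(z_{\widehat q})+b_q-b_{\widehat q}}{n+1}+\mathcal E. \tag{6}$$

*If $\sigma>0$, then*

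$$\mathbb E_\xi\,\mathcal E\le\frac{2\pi L^2w}{\sigma\tau\,(n+1)^2}+\varepsilon_{\rm fit}. \tag{7}$$

*If $\Theta$, $L_n$, and $V$ are convex, $\lambda>0$, and $\mathcal I=[0,\tau]$, then for every $\xi$, including $\xi=0$,*

$$\mathcal E\le\frac{2L^2}{\lambda\tau\,(n+1)^2}+\varepsilon_{\rm fit}. \tag{8}$$

**Interpretation.** Equation 6 separates regret into a search gap, a label correction, and an approximation error, as the iMQS bound does. When search maximizes the score and the labels agree, only $\mathcal E$ remains. Equation 7 makes this error second order for refits of the entire network, with no curvature or refit-distance constant. Fitting accuracy $\alpha=O(n^{-4})$ preserves the rate.

The perturbation may vanish as $n$ grows. With exact fits and $\sigma=\tau=1/\log n$, the mean cost in equation 4 tends to zero and $\mathbb E\mathcal E=O(n^{-2}\log^2n)$. For convex heads, equation 8 needs no Gaussian noise and has no dimension factor. It covers hinge and absolute losses, which the earlier theorem excludes.

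We next ask whether another score, or more fits, could do better. Let $\Theta$ be the unit ball, take $\alpha=0$, and suppose the candidate labels are known. An *instance* consists of a nonnegative Lipschitz $L_n$, a nonnegative 1-Lipschitz $V$, and finitely many nonnegative 1-Lipschitz candidate losses.

A *$k$-fit rule* may be randomized. It knows $\xi$ and the whole instance except $L_n$, and it makes $k$ adaptive calls before choosing a candidate. Each call submits any continuous function $h$ and receives the lexicographically first minimizer of $G+h$. It also receives the germ of $G$ at that point, which determines its value and all existing derivatives there. This model includes influence scores, Newton steps, higher-order expansions, and trial refits of candidates or groups. Define the minimax regret

$$\mathcal R_k=\inf_{k\text{-fit rules}}\ \sup_{\text{instances}}\ \mathbb E\Big[\max_q\Delta_q-\Delta_{\widehat q}\Big].$$

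**Theorem 4.2.** *Let $k\ge2$, $\Lambda=\log(64k+96)$, and $d\ge4\Lambda$. For all $n\ge1$ and $\sigma,\tau\ge0$,*

$$2^{-10}\min\Big\{1,\frac a\tau\Big\}\min\Big\{1,\frac{a\sqrt d}{8\sigma\Lambda}\Big\}\ \le\ \mathcal R_k\ \le\ 4\pi\min\Big\{1,\frac a\tau\Big\}\min\Big\{1,\frac{a\sqrt d}{\sigma}\Big\}, \tag{9}$$

*where division by zero gives $+\infty$. For $\tau>0$, maximizing $S(z_q,y_q)$ achieves the upper bound with two fits.*

**Interpretation.** For fixed $k$, the bounds agree up to a constant, jointly in $n$, $d$, $\sigma$, and $\tau$. Using $k$ fits instead of two improves the worst case by at most a factor of order $\log k$. When everything except $n$ is fixed, the minimax regret has the following orders.

| | No validation weight ($\tau=0$) | Random validation weight ($\tau>0$) |
|---|---|---|
| No linear term ($\sigma=0$) | $1$ | $n^{-1}$ |
| Random linear term ($\sigma>0$) | $n^{-1}$ | $n^{-2}$ |

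The upper left entry shows that no score computed from a bounded number of fits has vanishing regret for unperturbed refits over this class.

**Batches and smooth predictors.** The same analysis compares the $m$ highest-scoring candidates with the best of all batches of size $m$, with error $O(m^2/n^2)$ (Corollary B.3). For smooth networks, the validation weight can be dropped if a high-probability guarantee suffices. The ordinary influence score, taken over all layers, then has error $O(n^{-2})$ at exact interior fits (Proposition B.4).

## 5 CONCLUSION

Two model fits rank candidate queries to second order under a lightly randomized refit of the full predictor. The guarantee needs neither convexity nor differentiability, and its dependence on sample size, dimension, and perturbation size is optimal for Lipschitz losses.

The result concerns validation loss in one cycle and retains the label correction. It assumes near-global fitting over $\Theta$, which a local optimizer need not achieve. The lower bound applies to the class of Lipschitz losses, so particular architectures may admit better bounds. The exact dependence on $k$ remains open, and we report no experiments.

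## A DERIVATION OF THE TWO-FIT SCORE

This appendix relates validation gains to optimal objective values, and then relates those values to the score. Throughout, $\xi$ is fixed and Assumption 3.1 holds. For all real $s$, put

$$\Phi(s)=\min_\Theta J_s,\qquad\Phi_q(s)=\min_\Theta J_{q,s}.$$

**Lemma A.1.** (Envelope formula with inexact fits; cf. Milgrom & Segal, 2002.) *For $\tau>0$ and every $q$,*

$$\left|\mathbb E_sV(\theta_{q,s})-\frac{\Phi_q(s_+)-\Phi_q(s_-)}{\tau}\right|\le\sqrt{\frac{2\alpha B}{\tau}}.$$

*Proof.* Evaluating $J_{q,s'}$ at $\theta_{q,s}$ gives $\Phi_q(s')\le\Phi_q(s)+\alpha+(s'-s)V(\theta_{q,s})$. Taking $s'=s\pm h$ with $h>0$ yields

$$\frac{\Phi_q(s+h)-\Phi_q(s)-\alpha}{h}\le V(\theta_{q,s})\le\frac{\Phi_q(s)-\Phi_q(s-h)+\alpha}{h}.$$

Put $Z(x)=\Phi_q(s_++x)-\Phi_q(s_-+x)$. Integration over $s\in\mathcal I$ gives

$$\frac1h\int_0^hZ(x)\,dx-\frac{\alpha\tau}{h}\ \le\ \tau\,\mathbb E_sV(\theta_{q,s})\ \le\ \frac1h\int_0^hZ(-x)\,dx+\frac{\alpha\tau}{h}.$$

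Every difference quotient of $\Phi_q$ lies between $\min V$ and $\max V$, so $|Z(x)-Z(0)|\le B|x|$. The error in the lemma is therefore at most $Bh/(2\tau)+\alpha/h$. Take the infimum over $h>0$. □

### A.1 Adding a record to the optimal value

We measure the sensitivity of $J_s$ to a $t$-Lipschitz addition by

$$\Omega_s(t)=\max_{\theta^*\in\arg\min J_s}\ \max_{\theta\in\Theta}\ \big\{t\|\theta-\theta^*\|-J_s(\theta)+\Phi(s)\big\}. \tag{10}$$

This quantity is nonnegative and involves no candidate. By compactness it is upper semicontinuous in $(s,\xi)$, and hence measurable.

**Lemma A.2.** *Let $\theta_s$ be a fit of $J_s$, and define $\Gamma_q(s)=\Phi(s)+a\ell_q(\theta_s)-\Phi_q(s)$. Then*

$$-\alpha\le\Gamma_q(s)\le\alpha+2\Omega_s(aL). \tag{11}$$

*Moreover, every exact minimizer $\theta^*$ of $J_s$ satisfies*

$$\max\big\{\|\theta_s-\theta^*\|,\ \|\theta_{q,s}-\theta^*\|\big\}\le\frac{\Omega_s(2aL)+\alpha}{aL}. \tag{12}$$

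*Proof.* The lower bound in equation 11 follows from $\Phi_q(s)\le J_{q,s}(\theta_s)\le\Phi(s)+\alpha+a\ell_q(\theta_s)$. For the upper bound, any $\theta\in\Theta$ satisfies

$$\begin{aligned}a\ell_q(\theta_s)-a\ell_q(\theta)&\le aL\|\theta_s-\theta^*\|+aL\|\theta-\theta^*\|\\&\le[\Omega_s(aL)+\alpha]+[\Omega_s(aL)+J_s(\theta)-\Phi(s)].\end{aligned}$$

Choose $\theta$ to minimize $J_{q,s}$ and rearrange.

For equation 12, let $\theta$ be either fit. Comparing it with $\theta^*$ in its own objective gives $J_s(\theta)-\Phi(s)\le\alpha+aL\|\theta-\theta^*\|$. Equation 10 with $t=2aL$ then gives $\Omega_s(2aL)\ge aL\|\theta-\theta^*\|-\alpha$. □

### A.2 Why the final-layer score is insufficient

Consider the unperturbed network $f(z)=\beta\,\omega^\top z$, with body $\omega\in\mathbb R^2$, head $\beta\in\mathbb R$, half squared loss, and $0<\lambda<1$. The training set has $n$ copies of $(e_1,1)$, the validation record is $(e_2,1)$, and the candidates are $(\pm e_2,1)$. An exact checkpoint has $\omega_2=0$, so both final-layer influence scores are zero.

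Put $x=\beta^2$. For either candidate, minimizing $F_q$ over $\omega$ leaves

$$\frac\lambda2\left[\frac{1-a}{\lambda+(1-a)x}+\frac{a}{\lambda+ax}+x\right].$$

Its unique minimizer $x\ge0$ tends to $1-\lambda$ as $n\to\infty$. The two refits predict $\pm ax/(\lambda+ax)$ on the validation record. Their gains therefore differ by $2ax/(\lambda+ax)\sim2(1-\lambda)/(\lambda n)$, although both candidates maximize the final-layer score.

## B PROOFS AND SUPPORTING ANALYSIS

We first bound the sensitivity $\Omega_s$ and deduce the ranking guarantee. We then prove the lower bound and the two extensions.

### B.1 Uniform query-ranking bound

**Lemma B.1.** *For $\sigma>0$, fixed $s$, and $t>0$,*

$$\mathbb E_\xi\,\Omega_s(t)\le\frac{\pi t^2w}{2\sigma}. \tag{13}$$

*Proof.* Let $f^*(x)=\max_{\theta\in\Theta}\{x^\top\theta-G(\theta)-sV(\theta)\}$. Fix a minimizer $\theta^*$ of $J_s$ and define

$$\Psi(x)=\max_{\theta\in\Theta}\{x^\top(\theta-\theta^*)-J_s(\theta)+\Phi(s)\}=f^*(\xi+x)-f^*(\xi)-x^\top\theta^*.$$

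The function $\Psi$ is convex and nonnegative. The inner maximum in equation 10 equals $\max_{\|u\|=1}\Psi(tu)$.

Let $g$ be an independent standard Gaussian vector and put $c=t\sqrt{\pi/2}$. For every unit vector $u$, we have $\mathbb E[cg\mid g^\top u>0]=tu$. Jensen's inequality and nonnegativity give

$$\Psi(tu)\le\mathbb E_g[\Psi(cg)\mid g^\top u>0]\le2\,\mathbb E_g\Psi(cg)=2\big[\mathbb E_gf^*(\xi+cg)-f^*(\xi)\big].$$

The right side depends on neither $u$ nor $\theta^*$, so it bounds $\Omega_s(t)$.

Put $\sigma'=\sqrt{\sigma^2+c^2}$. The vector $\xi+cg$ has the law of $\sigma'g$, and

$$f^*(\sigma'g)\le f^*(\sigma g)+(\sigma'-\sigma)\max_{\theta\in\Theta}g^\top\theta.$$

Hence $\mathbb E\,\Omega_s(t)\le2(\sigma'-\sigma)w\le c^2w/\sigma$, which is equation 13. □

The error term of Theorem 4.1 is

$$\mathcal E=\frac2\tau\big[\Omega_{s_-}(aL)+\Omega_{s_+}(aL)\big]+\varepsilon_{\rm fit}. \tag{14}$$

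**Theorem B.2.** *Let Assumption 3.1 hold and $\tau>0$. For every $\xi$ and all $q,r\in\mathcal C$,*

$$\big|(\Delta_q-\Delta_r)-a[S(z_q,y_q)-S(z_r,y_r)]\big|\le\mathcal E. \tag{15}$$

*In particular, the bound applies to candidate sets constructed after $\xi$ is drawn.*

### B.2 Proofs of Theorems B.2 and 4.1

*Proof of Theorem B.2.* Substitute $\Phi_q(s)=\Phi(s)+a\ell_q(\theta_s)-\Gamma_q(s)$ at both endpoints in Lemma A.1. This gives

$$\Delta_q=\kappa+aS(z_q,y_q)+\frac{\Gamma_q(s_+)-\Gamma_q(s_-)}{\tau}+e_q,\qquad|e_q|\le\sqrt{\frac{2\alpha B}\tau},$$

where $\kappa=V(\theta_t)-[\Phi(s_+)-\Phi(s_-)]/\tau$ does not depend on $q$. Equation 11 gives $|\Gamma_q(s)-\Gamma_r(s)|\le2\alpha+2\Omega_s(aL)$ at each endpoint. Subtracting the identities for $q$ and $r$ proves equation 15. □

*Proof of Theorem 4.1.* Set $r=\widehat q$ in equation 15, substitute $S(z_q,y_q)=S(z_q)+b_q$, and take the supremum over $q$. This proves equation 6. Lemma B.1 with $t=aL$ gives equation 7.

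In the convex case, $J_s$ is $\lambda$-strongly convex for $s\ge0$. Thus $J_s(\theta)-\Phi(s)\ge\lambda\|\theta-\theta^*\|^2/2$ on $\Theta$, and

$$\Omega_s(t)\le\max_{x\ge0}\,(tx-\lambda x^2/2)=\frac{t^2}{2\lambda}.$$

Substitution in equation 14 gives equation 8. □

### B.3 Proof of Theorem 4.2

**Upper bound.** Select a maximizer of $S(z_q,y_q)$, or any candidate if $\tau=0$. The expected regret satisfies each of the following bounds whose denominator is nonzero.

- It is at most $2$, because $V$ is 1-Lipschitz on the unit ball.
- It is at most $8a/\tau$, by Theorem B.2 and $\Omega_s(a)\le2a$.
- It is at most $4\pi a\sqrt d/\sigma$. Indeed, equation 12 gives $|\Delta_q-\Delta_r|\le2\,\mathbb E_s\Omega_s(2a)/a$, and Lemma B.1 applies.
- It is at most $2\pi a^2\sqrt d/(\sigma\tau)$, by Theorem B.2 and equation 7.

Since $\min\{1,x\}\min\{1,y\}=\min\{1,x,y,xy\}$ for positive $x,y$, the upper bound follows.

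**Lower bound.** We construct instances in which every candidate but one pulls the refit into its own region of high validation loss. The remaining candidate's region is blocked by a hidden increase in training loss, and each call can inspect only one region. Put $N=2k+2$, so that $e^\Lambda=32(N+1)$, and define

$$\nu=\max\Big\{8\sigma\sqrt d,\frac{ad}{\Lambda}\Big\},\qquad R=\frac{ad}{32\nu\Lambda}=\frac1{32}\min\Big\{1,\frac{a\sqrt d}{8\sigma\Lambda}\Big\},$$

$$\epsilon=\frac R3,\qquad\eta=\frac\epsilon4\min\Big\{1,\frac a\tau\Big\}.$$

Let $c=\xi/\nu$ and $Q(\theta)=\nu\|\theta-c\|^2/2$.

*Step 1: separated points with nearly equal objective values.* Take independent homogeneous Poisson processes on $\mathbb R^d$ with colors $0,\dots,N$, independent of $\xi$. Each has one expected point per ball of radius $R$. Let $x_i$ be the point of color $i$ nearest to $c$. Each of the following events fails with probability at most $1/16$.

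1. *We have $\|c\|\le1/2$.* This follows from Markov's inequality and $\mathbb E\|c\|^2\le1/64$.

2. *Every $\|x_i-c\|$ lies in $[Re^{-\Lambda/d},Re^{\Lambda/d}]$.* The variable $(\|x_i-c\|/R)^d$ is standard exponential. It falls below $e^{-\Lambda}$ with probability at most $e^{-\Lambda}$, and it exceeds $e^{\Lambda}$ with probability at most $e^{-\Lambda}$. A union bound gives $2(N+1)e^{-\Lambda}=1/16$.

3. *No point within $Re^{\Lambda/d}$ of $c$ has another point, of any color, within distance $\epsilon$.* The expected number of such ordered pairs is $(N+1)e^\Lambda\cdot(N+1)3^{-d}$. Since $d\ge4\Lambda$, this is at most $(N+1)^2e^{-3\Lambda}<1/16$.

By Fubini's theorem, we can fix a locally finite realization for which the three events hold together with probability at least $3/4$ over $\xi$. Call such a $\xi$ *good*.

Let $P$ consist of the points in the unit ball that have no other point within distance $\epsilon$. Let $P_i$ be its points of color $i$. For good $\xi$, every $x_i$ belongs to $P_i$, since $\|x_i\|\le1/2+Re^{1/4}<1$. In particular, each $P_i$ is nonempty and $\min_PQ=\min_iQ(x_i)$. Using $e^x-e^{-x}\le5x/2$ on $[0,1/2]$, we obtain

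$$Q(x_i)-\min_PQ\le\frac{\nu R^2}{2}\cdot\frac{5\Lambda}{d}=\frac{15a\epsilon}{64}<\frac{a\epsilon}{4}\qquad(0\le i\le N). \tag{16}$$

*Step 2: the instances.* The candidates are $q=1,\dots,N$. On $P$, define

$$\ell_q=\begin{cases}0&\text{on }P_q,\\ \epsilon/2&\text{on }P_0,\\ \epsilon&\text{elsewhere,}\end{cases}\qquad\qquad V=\begin{cases}0&\text{on }P_0,\\ \eta&\text{elsewhere.}\end{cases}$$

These functions are 1-Lipschitz because distinct points of $P$ are more than $\epsilon$ apart. Extend each such function $f$ to the ball by $\min_{x\in P}\{f(x)+\|\theta-x\|\}$. The extension is nonnegative and 1-Lipschitz.

For $j=1,\dots,N$, set

$$G_0(\theta)=\frac\lambda2+\frac\nu2\|\theta\|^2+(2\nu+\tau+5)\operatorname{dist}(\theta,P),$$

$$G_j=G_0+\beta_j,\qquad\beta_j(\theta)=\max\{0,\ \epsilon-3\operatorname{dist}(\theta,P_j)\}.$$

The functions $\beta_j$ have pairwise disjoint closed supports. Each equals $\epsilon$ on $P_j$ and zero on the rest of $P$. Every $G_j$, including $G_0$, has the form in equation 1 with the nonnegative Lipschitz loss $L_n=(G_j-\lambda\|\theta\|^2/2)/(1-a)$. None of these functions depends on $\xi$.

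*Step 3: only candidate $j$ has the best gain under $G_j$.* Fix a good $\xi$ and any $s\in\mathcal I$. Apart from the term $(2\nu+\tau+5)\operatorname{dist}(\theta,P)$, the objective $J_{q,s}$ has Lipschitz constant at most $3\nu/2+\tau+a+3<2\nu+\tau+5$. Moving a point outside $P$ to its nearest point in $P$ therefore strictly lowers the objective. All minimizers lie in $P$.

On $P$, the objective equals, up to a constant,

$$U=Q-\min_PQ+a\ell_q+sV+\beta_j,\qquad\text{where }|sV|\le\tau\eta\le a\epsilon/4.$$

If $q\ne j$, equation 16 gives $U(x_q)<a\epsilon/2$, whereas $U\ge a\epsilon/2$ on $P_0$. Every minimizer then has validation loss $\eta$.

If $q=j$, equation 16 gives $U(x_0)<3a\epsilon/4$. On $P\setminus P_0$ we have $a\ell_j+\beta_j\ge a\epsilon$, so $U\ge3a\epsilon/4$ there. Every minimizer then has validation loss zero.

Consequently, $\Delta_j-\Delta_q=\eta$ for all $q\ne j$.

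*Step 4: the rule cannot identify $j$.* Fix $\xi$ and the rule's internal randomness, and run the rule on $G_0$. Suppose a call with function $h$ returns a point outside the support of $\beta_j$. Since $\beta_j\ge0$, that point also minimizes $G_j+h$, and every minimizer of $G_j+h$ minimizes $G_0+h$. The point is thus lexicographically first in both problems, and the germs of $G_0$ and $G_j$ agree there.

The $k$ returned points meet at most $k$ supports, and the rule outputs one index. For at least $N-k-1=N/2$ values of $j$, the run on $G_j$ therefore coincides with the run on $G_0$ and outputs a candidate other than $j$. Averaging over a uniform $j$, over $\xi$, and over the internal randomness shows that some instance has expected regret at least

$$\frac34\cdot\frac12\cdot\eta=\frac R{32}\min\Big\{1,\frac a\tau\Big\}.$$

This is the left side of equation 9. □

### B.4 Batches and smooth predictors

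**Corollary B.3.** *Let Assumption 3.1 hold, let $\sigma,\tau>0$, and let $\mathcal C$ be finite with at least $m$ elements. To add $m$ records, put $a=m/(n+m)$ in the definition of $G$. The $m$ candidates with the largest $S(z_q,y_q)$ have expected regret at most*

$$\frac{2\pi L^2w\,m^2}{\sigma\tau(n+m)^2}+\varepsilon_{\rm fit}$$

*against the best subset of size $m$.*

*Proof.* Treat a batch as one candidate whose loss is the mean of its members' losses. This loss is $L$-Lipschitz, equation 1 is the augmented objective, and the batch score is the mean of the individual scores. The proofs of Lemma B.1 and Theorem B.2 hold for any $a>0$. □

For the smooth case, take $\tau=0$. Let $\theta_0$ be a fit of $J_0$ and write $\theta_q=\theta_{q,0}$. Put

$$H=\nabla^2G(\theta_0),\qquad v=\nabla V(\theta_0),\qquad\rho_q=\nabla J_{q,0}(\theta_q).$$

For any numerical solution $u$ of $Hu=v$, the influence score over all layers is $A_q=u^\top\nabla\ell_q(\theta_0)$.

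**Proposition B.4.** *Let Assumption 3.1 hold with $\Theta$ convex. Suppose that near $\Theta$ the Hessian of $G$ is $M$-Lipschitz, and the gradients of $V$ and all $\ell_q$ are $K$-Lipschitz. With $D=2[\Omega_0(2aL)+\alpha]/(aL)$, all $q,r$ satisfy*

$$\begin{aligned}|(\Delta_q-\Delta_r)-a(A_q-A_r)|\le{}&\|u\|(MD^2+2aKD)+KD^2\\&+2D\|Hu-v\|+|u^\top(\rho_q-\rho_r)|.\end{aligned}\tag{17}$$

*If $\alpha=0$, $\sigma>0$, and $0<\delta<1$, then with probability at least $1-\delta$,*

$$D\le\frac{8\pi aLw}{\sigma\delta},\qquad\text{and}\qquad\|H^{-1}\|\le\frac{2\pi w}{\sigma\delta}\ \text{ whenever }\theta_0\text{ is interior to }\Theta.$$

*On this event, interior fits and an exact solve give error $O(\delta^{-3}n^{-2})$, with a constant depending only on $L$, $M$, $K$, $\|v\|$, and $w/\sigma$.*

*Proof.* Put $x_q=\theta_q-\theta_0$. Equation 12 gives $\|x_q\|\le D$. By Taylor's theorem,

$$\|\rho_q-\nabla J_0(\theta_0)-Hx_q-a\nabla\ell_q(\theta_0)\|\le MD^2/2+aKD,$$

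$$|V(\theta_q)-V(\theta_0)-v^\top x_q|\le KD^2/2.$$

Write $v^\top x_q=u^\top Hx_q-(Hu-v)^\top x_q$ and use the first estimate to replace $Hx_q$. Subtracting the resulting expressions for $q$ and $r$ cancels $u^\top\nabla J_0(\theta_0)$ and proves equation 17.

Now let $\alpha=0$. Lemma B.1 gives $\mathbb ED\le4\pi aLw/\sigma$. At an interior minimizer, let $\mu\ge0$ be the least eigenvalue of $H$. In equation 10, move a distance $tx$ along a corresponding unit eigenvector. Letting $t\downarrow0$ gives

$$\liminf_{t\downarrow0}\frac{\Omega_0(t)}{t^2}\ge\sup_{x>0}\Big(x-\frac{\mu x^2}{2}\Big)=\frac1{2\mu}.$$

Fatou's lemma and Lemma B.1 imply $\mathbb E[\mu^{-1};\ \theta_0\text{ interior}]\le\pi w/\sigma$. Apply Markov's inequality to both expectations with failure probability $\delta/2$. Exact interior fits have $\rho_q=0$, and an exact solve has $\|u\|\le\|H^{-1}\|\|v\|$. The last claim follows from equation 17. □

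**Relation to prior work.** The pairwise comparison, the label correction, and the residual terms in equation 17 follow Anonymous (2027). For exact fits, Lemma A.1 is the envelope formula of Milgrom & Segal (2002), and its difference quotient corresponds to the interpolation of Vlastelica et al. (2020). Lemma B.1 is a uniform Gaussian version of the stability principle of Suggala & Netrapalli (2020), proved by smoothing a conjugate function as in Abernethy et al. (2014). A reduction from Lipschitz to linear perturbations also appears in Domínguez Corella & Lê (2024). Step 4 of the lower bound is a classical indistinguishability argument (Nemirovski & Yudin, 1983). The new results are the second-order ranking guarantee for full-predictor refits and the characterization of minimax selection regret in Theorem 4.2.
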